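\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered, noend, noline, ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetAlgorithmName{Procedure}{Procedure}{List of Procedures}

\newcommand{\alloc}{\mathbf{X}}
\newcommand{\refalloc}{\mathbf{O}}
\newcommand{\NSW}{\texttt{NSW}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Deal, Then Choose: A Short Proof for\\ Budget-Feasible EFx with High Nash Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the division of indivisible goods among agents with additive valuations and budget constraints, where some goods may be left unallocated. Garbea, Gkatzelis, and Tan proved that three such agents always admit a budget-feasible allocation that is envy-free up to any good (EFx) and has at least $1/171$ of the optimal Nash welfare. We give a short, self-contained proof in which every agent keeps at least $1/6$ of her value in an optimal allocation. We deal the optimal bundles into piles and let the agents choose from a menu that only shrinks. The optimal factor for an arbitrary number of agents, $1/2$, is already known, and our aim is a simpler argument rather than a better constant. With different piles, the same argument gives a factor of $1/8$ for any number of agents with monotone subadditive valuations. When there are no budgets, this version turns any given allocation into a partial EFx allocation with at least $1/8$ of its Nash welfare, in polynomial time using value queries.
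\end{abstract}

\section{Introduction}

Indivisible goods cannot always be handed out without creating envy, so work on fair division relies on relaxations of envy-freeness. Among the strongest is \emph{envy-freeness up to any good} (EFx)~\cite{CKMPSW}, which tolerates envy only if it vanishes whichever good is deleted from the envied bundle. If goods may be discarded, EFx alone is easy to satisfy by discarding everything. The real question is how much value can be kept. Caragiannis et al.~\cite{CGH} showed that agents with additive valuations can keep half of the optimal Nash social welfare, the geometric mean of their values.

Budgets make this question harder. In the model of Wu et al.~\cite{WLG}, goods have costs, and an agent can receive, or lay claim to, only a set that she can afford. The main theorem of Garbea et al.~\cite{GGT} is that, for three agents, a budget-feasible EFx allocation can retain a constant fraction of the optimal Nash welfare, namely $1/171$. Their proof combines a two-agent procedure, the existence of complete EFx allocations for three agents~\cite{CGM}, and a case analysis.

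The simplest proof that we know of in the literature is due to Barman and Suzuki~\cite{BS}. They obtain the tight factor $1/2$ for any number of agents with subadditive valuations. This covers budgets, since the value of the best affordable subset is a subadditive function. Their procedure grows an allocation by repeatedly handing out a minimal envied subset of the unallocated part of an optimal bundle, with priority for the owner of that bundle. The analysis maintains two invariants: the allocation is EFx, and no owner envies an agent who holds goods from her optimal bundle. The second invariant is then used to bound the geometric mean.

\vspace{8pt}
\textbf{Our Results.}
In Section~\ref{sec:three} we prove the three-agent theorem, with $1/6$ in place of $1/171$ and with a guarantee for each agent individually. Each agent reserves the best good of her optimal bundle and deals the rest into three piles. Then an agent who has no bundle takes her favorite affordable option: her reserve, a subset of a pile that nobody holds, or a \emph{proper} subset of a pile that somebody holds, whom she displaces. This is repeated until everyone has a bundle.

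The analysis rests on a single observation: \emph{the options only shrink}. The outcome is EFx because all proper subsets of the final piles were on offer whenever anybody chose. It is efficient because two rivals cannot occupy all three of an agent's piles. Compared with~\cite{BS}, there is no search for a minimal envied subset, there are no envy invariants to maintain, and no estimate across agents is needed. Each move consults just one agent, and there are at most $m+n$ moves for $m$ goods and $n$ agents. The price is a smaller constant than theirs.

In Section~\ref{sec:many} we show that the method is not tied to three agents or to additivity. Piles of geometrically decreasing value give a factor of $1/8$ for any number of agents with monotone subadditive valuations. In the absence of budgets, and given a starting allocation, the procedure then runs in polynomial time with value queries.

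\vspace{8pt}
\textbf{Additional related work.}
Our ingredients have clear precedents. The loop that displaces an agent while discarding goods is adapted from Algorithm~1 of Feldman et al.~\cite{FMP}, itself a direct description and generalization of the algorithm of~\cite{CGH}. It can also be viewed as deferred acceptance~\cite{GS} in which piles prefer smaller requests. In~\cite{CGH,FMP} this loop runs on the uncut bundles, and the work lies in bounding how far they are trimmed, using additivity and Nash optimality. Our contribution is to cut the bundles first, which replaces that analysis by the pigeonhole principle. Cutting spare pieces so that one escapes trimming is an old device in cake cutting~\cite{BT,SHA}. Reserving one good per agent comes from~\cite{GGT}, whose conclusion proposes combining it with the algorithm of Barman et al.~\cite{BKSS} to obtain an $O(n)$ approximation.

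Minimal envied subsets originate with Chaudhury et al.~\cite{CKMS}. Lim and Teh~\cite{LT} adapt the approach of~\cite{BS} to additive valuations under downward-closed constraints, again with the factor $1/2$. For subadditive valuations, polynomial-time conversions that keep a constant fraction of the Nash welfare are known for $1/2$-approximate EFx~\cite{GHLVV,FMP} and for envy-freeness up to one good~\cite{BS}. We have not seen one for exact EFx.

\section{Preliminaries}

There are agents $N=\{1,\dots,n\}$ and a set $M$ of $m$ goods. Good $g$ costs $c(g)\ge 0$, and agent $i$ has budget $B_i\ge 0$. A set $S$ is \emph{budget-feasible for $i$} if $\sum_{g\in S}c(g)\le B_i$. The only property of budgets that we use is that subsets of a budget-feasible set are budget-feasible.

Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$, and we write $v_i(g)$ for $v_i(\{g\})$. The valuation is \emph{additive} if $v_i(S)=\sum_{g\in S}v_i(g)$ for all $S$. It is \emph{monotone subadditive} if $v_i(S)\le v_i(S\cup T)\le v_i(S)+v_i(T)$ for all $S,T$. An \emph{allocation} $\alloc=(X_1,\dots,X_n)$ consists of disjoint bundles, which need not cover $M$. It is budget-feasible if each $X_i$ is budget-feasible for $i$. We use the fairness and efficiency notions of~\cite{GGT}.

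\begin{definition}
An allocation $\alloc$ is \emph{EFx} if $v_i(X_i)\ge v_i(S\setminus\{g\})$ whenever $i,j\in N$, the set $S\subseteq X_j$ is budget-feasible for $i$, and $g\in S$.
\end{definition}

\begin{definition}
The \emph{Nash social welfare} of $\alloc$ is $\NSW(\alloc)=\left(\prod_{i\in N}v_i(X_i)\right)^{1/n}$. A budget-feasible allocation $\alloc$ is \emph{$\rho$-efficient} if $\NSW(\alloc)\ge\rho\cdot\NSW(\refalloc)$ for every budget-feasible allocation $\refalloc$.
\end{definition}

\section{EFx Allocations for 3-Agent Instances}\label{sec:three}

Let there be three agents with additive valuations, and fix any budget-feasible allocation $\refalloc=(O_1,O_2,O_3)$. We first break its bundles into reserves and piles, and then let the agents choose.

\subsection{The Dealing Step}\label{sec:deal}

Agent $i$ lists the goods of $O_i$ as $g_0,g_1,g_2,\dots$, from most to least valuable. Her \emph{reserve} is $R_i=\{g_0\}$, or $R_i=\emptyset$ if $O_i$ is empty. She deals the remaining goods, like cards, into three possibly empty \emph{piles}
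\[
P_i^r=\{g_r,\,g_{r+3},\,g_{r+6},\dots\},\qquad r=1,2,3.
\]
These sets are all budget-feasible for her, since they are contained in $O_i$. The usual round-robin estimate applies to them.

\begin{lemma}\label{lem:deal}
For every agent $i$ and every $r\in\{1,2,3\}$, we have $v_i(O_i)\le 3v_i(R_i)+3v_i(P_i^r)$.
\end{lemma}
\begin{proof}
At most three goods precede $g_r$ in the list, and each is worth at most $v_i(R_i)$. The other goods form consecutive blocks of at most three, each headed by a good of $P_i^r$ that is most valuable in its block.
\end{proof}

\subsection{The Choosing Step: Procedure~\ref{alg:choose}}

This step works for any number of agents and any valuations, so we describe it in that generality. At any moment, each pile is either \emph{free} or \emph{held} by one agent. A set is \emph{available} if it is a subset of a free pile or a proper subset of a held pile. We call an iteration of the loop below a \emph{move}.

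\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Choosing from the piles}\label{alg:choose}
\textbf{Input}: Pairwise disjoint piles and reserves $R_1,\dots,R_n$, where each $R_i$ has at most one good and is budget-feasible for $i$\;
Initially, all piles are free and all agents are waiting\;
\While{some agent $i$ is waiting}{
  Agent $i$ chooses as $X_i$ a most valuable set among $R_i$ and the available sets that are budget-feasible for her, and stops waiting\;
  \If{she chose $X_i$ from a pile $P$}{
    The holder of $P$, if there is one, loses her bundle and waits again\;
    Discard $P\setminus X_i$, so that the pile is now $X_i$, and make $i$ its holder\;
  }
}
\Return $(X_1,\dots,X_n)$
\end{algorithm}

Call a pile \emph{spare} if it is still free just before the final move. At that moment one agent is waiting, so \emph{at most $n-1$ piles are not spare}.

\begin{lemma}\label{lem:choose}
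Procedure~\ref{alg:choose} stops within $m+n$ moves and returns a budget-feasible EFx allocation $\alloc$. Every agent $i$ has $v_i(X_i)\ge v_i(R_i)$, and $v_i(X_i)\ge v_i(P)$ for every spare pile $P$, taken with its original contents, that is budget-feasible for her.
\end{lemma}
\begin{proof}
A move either reduces the number of waiting agents by one, or leaves this number unchanged and discards a good. Hence there are at most $m+n$ moves. The final bundles are distinct piles or reserves, so they are disjoint, and each was chosen to be budget-feasible.

Piles only shrink, and a held pile never becomes free. So a set that is available at some moment was available at all earlier moments. Agent $i$ chose $X_i$ as her best option at her last move. She therefore likes $X_i$ at least as much as $R_i$, and at least as much as every set she can afford that is available just before the final move or after it.

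These sets include the spare piles she can afford, which are intact just before the final move. They also include every proper subset she can afford of a pile held at the end. Every other final bundle is a reserve, which has no nonempty proper subset. Thus no agent prefers an affordable proper subset of any bundle to her own bundle, and $\alloc$ is EFx.
\end{proof}

The main theorem of~\cite{GGT} now follows, with our two steps in place of their procedure.

\begin{theorem}\label{thm:three}
For three agents with additive valuations and arbitrary budgets, dealing a budget-feasible allocation $\refalloc$ and running Procedure~\ref{alg:choose} yields a budget-feasible EFx allocation $\alloc$ with $v_i(X_i)\ge v_i(O_i)/6$ for every agent $i$. In particular, if $\refalloc$ maximizes the Nash welfare among budget-feasible allocations, then $\alloc$ is $1/6$-efficient.
\end{theorem}
\begin{proof}
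By Lemma~\ref{lem:choose}, $\alloc$ is budget-feasible and EFx. At most two piles are not spare, so every agent $i$ has a spare pile $P_i^r$ among her three. Lemmas~\ref{lem:deal} and~\ref{lem:choose} give
\[
v_i(O_i)\le 3v_i(R_i)+3v_i(P_i^r)\le 6\,v_i(X_i).\qedhere
\]
\end{proof}

\section{Instances Involving Any Number of Agents}\label{sec:many}

This section is not needed for Theorem~\ref{thm:three}. Dealing each bundle into $n$ piles would give each of $n$ additive agents a $1/(2n)$ fraction of her value, by the same proof. However, the agents lose at most $n-1$ piles \emph{in total}, which is less than one per agent. Unequal piles take advantage of this.

\begin{lemma}\label{lem:cut}
If $v_i$ is monotone subadditive, then every set $O_i$ contains pairwise disjoint sets $R_i,P_i^0,\dots,P_i^{n-1}$ such that $|R_i|\le1$ and
\[
v_i(R_i)+v_i(P_i^r)\ge 2^{-r-1}\,v_i(O_i)\qquad\text{for } r=0,\dots,n-1.
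\]
\end{lemma}
\begin{proof}
Let $V=v_i(O_i)$. If $V=0$, take all the sets to be empty. Otherwise, list $O_i$ as $g_1,\dots,g_\ell$ with a most valuable good last, and let $f(t)=v_i(\{g_1,\dots,g_t\})$. This function is nondecreasing. Define
\[
R_i=\{g_\ell\},\qquad P_i^r=\{g_t~:~2^{-r-1}V\le f(t)<2^{-r}V\}.
\]
These sets are disjoint, since $f(\ell)=V$. Fix $r$, and let $t$ be the first index with $f(t)\ge 2^{-r}V$. The list $g_1,\dots,g_t$ consists of a possibly empty prefix worth less than $2^{-r-1}V$, then the goods of $P_i^r$, and then $g_t$. Subadditivity and $v_i(g_t)\le v_i(R_i)$ give
\[
2^{-r}V\le f(t)\le 2^{-r-1}V+v_i(P_i^r)+v_i(R_i).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:many}
For any number of agents with monotone subadditive valuations and arbitrary budgets, and any budget-feasible allocation $\refalloc$, there is a budget-feasible EFx allocation $\alloc$ with $\NSW(\alloc)\ge\NSW(\refalloc)/8$. If there are no budget constraints, $\alloc$ can be computed from $\refalloc$ in polynomial time, using $O(m(m+n))$ value queries.
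\end{theorem}
\begin{proof}
Run Procedure~\ref{alg:choose} on the reserves and piles of Lemma~\ref{lem:cut}. By Lemma~\ref{lem:choose}, the output $\alloc$ is budget-feasible and EFx. Let $k_i$ be the number of piles of agent $i$ that are not spare, so $\sum_i k_i\le n-1$. One of $P_i^0,\dots,P_i^{k_i}$ is spare, and Lemmas~\ref{lem:choose} and~\ref{lem:cut} give $2v_i(X_i)\ge 2^{-k_i-1}v_i(O_i)$. Multiplying over the agents,
\[
\prod_{i\in N}v_i(X_i)\ \ge\ 2^{-2n-\sum_i k_i}\prod_{i\in N}v_i(O_i)\ \ge\ 8^{-n}\prod_{i\in N}v_i(O_i).
\]

Forming the piles takes at most $2m$ queries. Without budgets, monotonicity lets the moving agent compare only her reserve, the nonempty free piles, and the sets obtained by deleting one good from a held pile. There are at most $m+1$ such sets, and there are at most $m+n$ moves.
\end{proof}

\section{Conclusion and Open Problems}

Once the optimal bundles have been cut into enough piles, self-interested choices yield both EFx and a constant fraction of the Nash welfare. The argument does not recover the tight factor $\sqrt{1/2}$ for two agents~\cite{GGT} or the factor $1/2$ of~\cite{BS}, because the piles are fixed before it is known which bundles will be contested. We also make no polynomial-time claim in the presence of budgets, where a move involves solving knapsack problems. A natural question is whether cutting the piles adaptively can reach the factor $1/2$ for subadditive valuations while keeping the number of moves polynomial.

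\end{document}
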